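# The Price of Static Channel Assignment in Single-radio Mesh Networks with Comparable Link Rates Is Θ(log K)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alicherry, Bhatia and Li gave an O(K/I)-approximation for static channel assignment, routing and scheduling in mesh networks with K channels and at least I radios per router. If even one router has a single radio, this guarantee is of the same order as that of using one channel everywhere. We determine how far it can then be improved relative to their linear program. We work in their model: routers lie in the plane, traffic goes to gateways, and the interference range is a fixed multiple of the transmission range. Let ρ be the ratio of the largest link rate to the smallest. For ρ ≤ K we construct single-radio networks in which every static assignment loses a factor Ω(ρ log(K/ρ)) against radios that switch channels freely. We also give a deterministic polynomial time algorithm that loses O(ρ log K) on every network, whatever its size and its numbers of radios. For bounded ρ, the worst case price of static assignment and the gap of the linear program are therefore both Θ(log K).

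**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication

**General Terms:** Algorithms, Theory

**Keywords:** Channel assignment, integrality gap, flow rounding, wireless mesh networks

## 1. INTRODUCTION

A wireless mesh network carries client traffic over several radio hops to wired gateways. Orthogonal channels let nearby links operate together. Retuning a radio is slow, however, so it is attractive to keep each radio on one channel for as long as the demands stay the same.

Alicherry, Bhatia and Li [1] formulated this static problem jointly with routing and scheduling. They round a linear program and lose a factor Kc(q)/I. Here I is the smallest number of radios at a router, and c(q) is a constant depending on the ratio q of interference range to transmission range. They remark that the gap of their program may be large, and they leave better worst case bounds to future work.

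Their bound is weakest when I = 1, and this case has a difficulty of its own. A packet cannot change channel at a single-radio router. Moreover, a route that uses such a router as a relay forces the router's own traffic onto the route's channel. A long route can therefore collect much traffic, and it can meet any number of other routes. It is not evident that a loss independent of the network size can be sublinear in K.

We show that it can when the link rates are comparable, as in the experiments of [1], where their ratio is ρ = 9. For gateway traffic in the model of [1], we prove the following.

- For fixed q and ρ ≤ K, there are single-radio networks where static assignment loses a factor Ω(ρ log(K/ρ)) against channel switching.
- For every network, a static solution that loses only O(q²ρ log K) can be found in polynomial time. For fixed q and ε > 0, the two bounds match whenever ρ ≤ K^{1−ε}.
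- As a tool, we show that an acyclic flow with bounded out-degree and bounded vertex loads can be rounded to a flow on a forest with bounded loads.

These results are asymptotic. Our constants are far too large to improve on [1] at K = 12. The lower bound is a throughput gap, not a hardness result.

Sections 2 and 3 give the model and an overview, and Section 4 gives the lower bound. Sections 5 to 8 develop the algorithm, which Section 9 analyzes. Sections 10 and 11 discuss related work and open problems.

## 2. SYSTEM MODEL AND ASSUMPTIONS

### 2.1 Transmission and Interference

Routers are points in the plane, and some are gateways with unlimited wired capacity. Two routers at distance at most R_T have a link in each direction. All link rates lie in [1/ρ, 1]. Two links *interfere* if an endpoint of one is within qR_T of an endpoint of the other, where q ≥ 1.

There are K ≥ 2 channels, and router v has I(v) radios, with 1 ≤ I(v) ≤ K. A transmission occupies one radio at each end, both tuned to its channel. Interfering links cannot use the same channel at the same time.

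### 2.2 Routing and Fairness

Router v has a demand l(v) ≥ 0, which is zero at gateways. A periodic schedule has *throughput* λ if it delivers traffic at rate λl(v) from every v to the gateways. Traffic may be split over several paths.

Let λ_st be the best throughput when every radio keeps one channel. Let λ_sw be the best throughput when radios may be retuned in every slot. Running times are polynomial in K and the input length, and logarithms have base 2.

## 3. PROBLEM FORMULATION AND ALGORITHM OVERVIEW

Divide the plane into half-open square *cells* of side R_T/√2. The routers of a cell are pairwise adjacent, and a cell has links to at most 24 other cells. The *load* of a vertex in a flow is its outflow, including wired outflow.

Let λ\* be the largest λ for which some flow routes all the demands λl(v) subject to

$$\mathrm{load}(v)\le I(v)\ \text{ for each router } v,\qquad \sum_{v\in A}\mathrm{load}(v)\le 2K\ \text{ for each cell } A. \tag{1}$$

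LEMMA 1. *λ_st ≤ λ_sw ≤ λ\*.*

PROOF. The first inequality is immediate. For the second, we may assume that gateways send nothing by radio. The load of a gateway is then its radio input, and the load of any other router is its radio output. Both are at most I(v). The links with an endpoint in A interfere pairwise, so together they carry at most K. Each is counted at most twice in (1). □

The program LP1 of [1] also relaxes the switching problem. Its congestion constraints limit the links with an endpoint in A to a total flow of Kc(q). Its value thus lies between λ_sw and c(q)λ\*, so both of our bounds apply to its gap.

Our algorithm rounds (1) in five steps.

1. **Skeleton.** We round the flow to a forest, and merge its trees in the cells where many of them meet.
2. **Clusters.** We group the demands into clusters of constant weight, each needing one route. Every vertex receives a cost that accounts for the traffic a route can pick up there.
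3. **Heights.** We find a height function that drops along every usable edge in proportion to its cost, or faster. Routes can then exchange their continuations without becoming much more costly.
4. **Routing.** Each route begins with a path of cost O(log K). It continues as a tree that branches often enough to shed what it picks up. These trees are spread so thinly that their channels do not matter.
5. **Channel assignment.** We reconnect the initial paths so that the channels are used evenly, and then schedule the cells.

## 4. A LOWER BOUND

The example adapts the harmonic gap instance for confluent flows of Chen et al. [5]. Write H_k = 1 + 1/2 + … + 1/k.

THEOREM 1. *For every q ≥ 1 and every integer 1 ≤ ρ ≤ K there is a single-radio network, with rates in {1, 1/ρ} that do not increase with link length, for which*

$$\frac{\lambda_{sw}}{\lambda_{st}}\ \ge\ \frac{\rho\,H_{\lfloor K/\rho\rfloor}}{3(\lceil 2q\rceil+3)^2}.$$

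PROOF. Let k = ⌊K/ρ⌋ and R_T = 5/4. Place

- one router of demand 1/i at (i, j), for 1 ≤ j ≤ i ≤ k;
- k *bus routers*, numbered 1 to k, at each point (k+1, j), for 1 ≤ j ≤ k;
- kρ *relays* at (k+1, 0), and kρ gateways at (k+1, −5/4).

Only the first group has demand. Links between relays and gateways have rate 1/ρ. All other links are shorter and have rate 1.

Consider a static solution of throughput λ > 0. Some path on a single channel joins (1,1) to a gateway. It visits every column i ≤ k, so the routers on its channel have total demand at least H_k. Their traffic stays on this channel, and it enters the gateways over pairwise interfering links of rate 1/ρ. Hence λ_st ≤ 1/(ρH_k).

Now allow switching. Router (i, j) sends 1 to the right and, if j < i, sends j/i upward. This conserves flow, and all these links use channel 1. The unit leaving (k, j) descends through the bus routers numbered j, on channel j, and is then divided equally among ρ relays. Each relay forwards its 1/ρ to a private gateway, and the relays use distinct channels for this.

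Let p = ⌈2q⌉ + 3. Use one unit of time for each direction (right, up or down) and each residue modulo p of the sender's position. Simultaneous senders at one position use different channels and different receivers. Simultaneous senders at different positions are at least p apart, so their links do not interfere. Thus λ_sw ≥ 1/(3p²). □

## 5. ROUNDING A FLOW TO A FOREST

This section develops a tool that we use three times. A *flow graph* is an acyclic directed multigraph with nonnegative supplies and a flow that takes all supplies to sinks. For a parameter D ≥ 3, its vertices are of four kinds.

- A *sink* has no supply and no out-edges.
- A *seed* has supply 2 and no in-edges.
- An *ordinary* vertex has load at most 1 and out-degree at most D.
- A *hub* has no supply, and its neighbors are ordinary vertices or seeds. Its load and degree are unrestricted.

To *expand* the graph, replace each sink by copies, and each hub by disjoint directed paths of new vertices, called its *fans*. A new vertex has no supply and inherits the edges of the vertex it replaces.

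Consider a tree in the expanded graph, ignoring directions. A *trunk* of the tree is a subtree, directed away from its root, whose leaves are the sinks of the tree. The rest of the tree *hangs* from the trunk. A *segment* of an out-tree is a directed path in which every vertex except possibly the last has exactly one child.

LEMMA 2. *Given a flow graph, we can compute in polynomial time vertex-disjoint trees with trunks in an expansion of it, covering all vertices of positive supply, such that:*

*(a) every segment of a trunk, with all that hangs from it, has supply at most 6D + 14;*

*(b) every seed is the root of a trunk;*

*(c) the used vertices of each fan are connected in the forest, and at most two used fans of each hub miss the trunks.*

Suppose every segment of an out-tree receives at most σ from outside the tree, and every vertex divides its traffic equally among its children. By induction from the root, all loads are at most 2σ. We call this *equal splitting*. In particular, (a) gives a flow of load O(D) on the forest.

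The algorithm maintains a set of sources called *roots*, initially the seeds. Every source is *open*, and so is an ordinary vertex whose only in-edge comes from an open vertex. Other ordinary vertices are *closed*.

An *open path* P starts at a source and has only open vertices. The *leak* of a part of P is the flow that leaves the vertices of that part on edges outside P. The leak of all of P equals its supply.

The *stem* of a source is obtained by following the unique out-edge for as long as the current vertex is open and has out-degree one. Edges on no stem are *active*.

ALGORITHM 1. *FOREST ROUNDING*

Repeatedly apply the first applicable rule. Delete edges and vertices that carry no flow.

1. **Merge.** Suppose a non-root source has a single out-edge, leading to an ordinary vertex v. Hang the source from v and move its supply to v. If v is now a source with supply above 1, it becomes a root.
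2. **Split.** Suppose an open path consists of parts P₁ and P₂, joined by an edge e, each with leak above 1. Choose first P₁ and then P₂ as short as possible. Delete e, and contract each part to a root whose supply is its leak. Reduce a supply above 2 to 2 by removing flow along paths to sinks.
3. **Wide edge.** Suppose an edge from an open vertex u to a hub or sink carries more than 3. Divert 2 of these units through a new vertex u′. Split as in Rule 2, with P₁ the open path to u and P₂ = {u′}.
4. **Dissolve.** Suppose a hub has at most one active in-edge. Pack the non-root sources whose stems enter it into groups of supply in (1, 2], leaving at most one lighter group. Create one fan for each group, one for each entering stem of a root, and one for the active in-edge. Feed each fan at its first vertex. Give each fan vertex one edge to an out-neighbor of the hub, so that these neighbors receive the same flow as before. Merge each group into the first vertex of its fan, as in Rule 1. Fan vertices count as ordinary from now on.
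5. **Push.** If there is an active edge, find the cycle described below. Increase the flow on its forward edges and decrease it on its backward edges until an edge vanishes.

PROOF OF LEMMA 2. Let C = 3D + 4. We maintain four invariants: roots have supply in (1, 2], other vertices have supply at most 1, closed vertices have load at most 1, and open vertices have load at most C. Rules 1 to 4 preserve these. They increase the load of no surviving ordinary vertex and close no open one, and a fan carries only the flow that feeds it.

*If Rules 1 to 3 do not apply, every open path has supply at most C.* Suppose first that an edge leaving an open vertex carries more than 3D + 1. Its head is ordinary. Starting with this edge, follow edges of flow above 1 to ordinary vertices for as long as possible, ending at v. All these vertices are open. Each out-edge of v carries at most 3, so v receives at most 3D. More than one unit has therefore leaked before v, and Rule 2 applies with P₂ = {v}, a contradiction.

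Hence open vertices have load at most 3D + 2. On an open path of supply above C, the shortest prefix with leak above 1 has leak at most 3D + 3. The remainder then has leak above 1, and Rule 2 applies again. This proves the claim.

*The cycle of Rule 5.* The stem of a root carries more than 1, so it enters no closed vertex. Since Rule 1 does not apply, neither does any other stem. Thus all in-edges of closed vertices are active. An open vertex incident with an active edge is incident with two, and every hub has two active in-edges. The out-edges of the head of an active edge are active, so some active edge enters a sink.

Identify the sinks, and start a walk there by going backward along an active edge. Never leave a vertex by the edge just used. Leave an open vertex by any other active edge, and leave a closed vertex or hub backward along an active in-edge. Only edges with open tails are traversed forward. A closed vertex entered in this way has another in-edge, so the walk cannot get stuck.

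The first repeated vertex gives a cycle. It has a backward edge because the graph is acyclic. Pushing conserves flow and increases no out-edge of a closed vertex or hub. The load of an open vertex never exceeds the supply of its open path, which is at most C. So the invariants are preserved.

*Termination.* Every split increases the number of roots, and the total supply never grows. The number of splits is thus at most the initial supply. Each hub is dissolved at most once, and Rules 1 and 5 remove edges. All flow values can be computed by additions and subtractions. When no rule applies, only stems into sinks remain.

*The trees.* Each root represents an out-tree, its *territory*. A territory begins as a path Q of supply at most 2, namely a seed, a single vertex or a path P₂. (For a root created from a path P₁ that contained no root, Q is empty.)

Each split adds the new vertices of P₁ to a territory, as a path ending in the *exit* e to a new territory. At termination we add the stem, which ends in an exit to a private copy of a sink. A remaining non-root source is a territory by itself. Every added path has supply at most C + 1. For P₁ this holds because at most 1 leaks before its last vertex, by minimality in Rule 2 and by the inapplicability of Rule 2 in Rule 3.

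The territories, exits and merged vertices form the trees, after we suppress the vertices u′. The trunks consist of the paths from the tops of the territories to their exits. This gives (b).

A territory with an exit to another territory also has its final exit. So no segment can run from its top through the former exit, and a segment meets at most two territories. Every vertex of an added path has a child on that path or through its exit. Within a territory, a segment therefore meets at most Q and one added path. Apart from merged vertices, whose supply is already counted, only a final part of Q can be off the trunk. This gives the bound 2(2 + C + 1) in (a).

A used fan vertex other than the first is joined in the forest to its predecessor, since it can receive flow or supply in no other way. If a fan was fed by a root's stem, its first vertex lies on the next path added to that territory. If it was fed by a group of supply above 1, its first vertex is the top of a territory. At most two fans remain, which proves (c). □

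## 6. SKELETON AND CLUSTERS

### 6.1 The Graph of Units

Take an optimal solution of (1). Replace each router v by I(v) co-located single-radio routers, which share its demand and flow equally. Any static solution for these is also one for the original network. Every router now has load at most 1. Let d(v) be the flow that originates at v.

Regard the wired network as one more cell, to which each gateway has a private link. Let φ(A,B) be the flow from cell A to a different cell B, and cancel all cycles of φ. Each cell of the plane then belongs to at most 25 pairs with φ > 0. The original flow from A to B is a fractional bipartite matching, so there is a matching of at least φ(A,B) links from A to B.

Process these pairs in increasing order of φ.

- If φ < 50, choose any one link between the two cells, and call it *thin*.
- Otherwise choose k = ⌊φ/50⌋ *thick* links from the matching, sharing no router with earlier choices. This is possible because earlier choices occupy at most 48k routers of the two cells. Give each link the share γ = φ/k ∈ [50, 100).

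We now build a flow graph with the wired network as its sink and a hub h_A for each cell A. Its ordinary vertices are connected sets of routers, called *units*. The supply of a unit is the sum of d over its routers.

- The endpoints of thin links in A form one unit x_A. Each thin link becomes an edge carrying φ.
- The routers of a thick link (a,b) from A to B form a *link unit*. It receives γ − d(a) from h_A and sends its whole load to h_B, or to the sink.
- Every other router of A with d > 0 is a unit that sends its supply to h_A.

One edge between x_A and h_A, in the appropriate direction, restores conservation. The graph is acyclic. Units have out-degree at most 26 and load at most 25 + 25·50 = 1275, and hubs have out-degree at most M := 27K.

Divide all supplies and flows by 1275, and call the resulting supplies *weights*. Each unit will receive one channel. Hubs need none, because passing from one unit to another through h_A is a single radio hop inside A.

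### 6.2 The Skeleton

Apply Lemma 2. Call a hub *large* if at least three trunk edges lead from its fans to units, and *small* otherwise. The *skeleton* S is the union of the trunks, with the trunk vertices in the fans of each large hub identified to that hub. Loops are dropped and parallel edges merged.

The graph S is acyclic, and the only hubs in it are large. Its other vertices have in-degree at most 1 and out-degree at most 27. Such a vertex is a *fork* if its out-degree is at least 2. Hubs, forks and sinks are *junctions*, and a *lane* is a maximal path of the remaining vertices.

We divide the forest into *items*, each located at a junction.

- A fork, with what hangs from it, is an item at that fork.
- A lane, with what hangs from it, is an item at the junction that follows it.
- A subtree hanging from a large hub is an item at that hub.

By Lemma 2(a), an item weighs at most 170. Let W(x) be the total weight of the items at a junction x, and put W = 0 elsewhere.

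The *cost* w(v) is zero at hubs and sinks. At any other vertex it is the weight of v and of what hangs from it, plus 1 if v is a fork. The cost of a path is the sum over its vertices. With m the number of edges of S, put w_e = w(u) + 1/m for e = (u,v). For every non-sink v define

$$b(v)=W(v)+\sum_{e\text{ incident with }v}w_e .$$

We use the following theorem of Donovan et al. [6]. If the supplies of a directed graph can be routed to its sinks with all vertex loads at most 1, then they can be routed with loads at most 2 so that each vertex uses at most two out-edges. Such a flow can be found in polynomial time.

LEMMA 3. *We can choose one out-edge of each hub of S, its* service edge, *with the following property. Let S′ be S without the service edges and the lanes they enter. Then the supplies b can be routed in S′ with at most U on each edge, for an absolute constant U.*

PROOF. Place b on the trunks as they were before identification. The weight of a lane goes to a child of its last vertex, the weight of any other item to the trunk vertex where it is attached, and w_e to both ends of e. A segment contains at most one fork and has at most one predecessor, so it receives O(1). Equal splitting gives a flow in S with O(1) on each edge.

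At each hub keep only the flow on three of its out-edges. Let all other flow bypass the hub on new edges from its in-neighbors to its other out-neighbors, moving part of the hub's supply to those out-neighbors as needed. All vertex loads are now O(1).

Apply the theorem of [6] and undo the bypasses. Each edge still carries O(1), and one of the three edges at each hub is unused. Make it the service edge. A lane entered by it carries only flow that originates on the lane, and we remove that flow. □

We take U ≥ 172, so that w_e ≤ U for all e. Put Λ = 864U.

### 6.3 Clusters

Choose one out-edge in S for each non-sink junction: the service edge at a hub, and any edge at a fork. It leads to the junction's *parent*, either directly or through a *tree lane*. This defines a forest T on the junctions, rooted at the sinks.

A junction has at most 49 children in T. This is clear for forks and sinks. A child of h_A reaches it through x_A, or through a link unit that has an in-edge in S. A neighboring cell with a small hub contributes at most two such link units. One with a large hub contributes only through its service edge.

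At each hub, pack items other than tree lanes into *local clusters* of weight in [Λ, 2Λ), until the remaining such items weigh less than Λ. At most 50Λ is now left at each junction. Process T from the leaves, and cut off a subtree as soon as its remaining items weigh at least Λ. Call the resulting subtrees, with their remaining items, *districts*.

Local clusters and districts are both called *clusters*. Every cluster weighs at most 99Λ, and a cluster without a sink weighs at least Λ.

## 7. ROUTING

### 7.1 Heights

Let κ = 1/(16U). Given numbers y_v ≥ 1 on the vertices of S′, define for each edge e = (u,v)

$$r_e=\frac{y_u}{y_v},\qquad g_e=16U\cdot\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{r_e-1}{\kappa w_e}-1\Bigr\}\Bigr\}.$$

Thus g_e > 0 implies r_e > 1 + κw_e. Call e *saturated* if g_e = 16U. An unsaturated edge has r_e < 1 + 2κw_e.

LEMMA 4. *In polynomial time we can find y such that every non-sink v satisfies*

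$$\sum_{e\text{ out of }v}g_e\ \ge\ b(v)+\sum_{e\text{ into }v}g_er_e. \tag{2}$$

PROOF. Start with y = 1. While some v violates (2), increase y_v by a small amount δ. We maintain at every non-sink v

$$\sum_{e\text{ out of }v}g_e\ \le\ 2b(v)+\sum_{e\text{ into }v}g_er_e. \tag{3}$$

We first show that (3) bounds y. For t ≥ 1 let X_t = {v : y_v > t}. This set contains no sink, and edges entering it have g_e = 0. Let α(t) and β(t) count the saturated and unsaturated edges leaving it.

Multiply (3) by y_v and sum over X_t. Internal edges cancel, so

$$16U\,t\,\alpha(t)\le 2\sum_{v\in X_t}b(v)y_v .$$

By Lemma 3, also b(X_t) ≤ U(α(t) + β(t)). Multiply this last inequality by t and integrate over t ≥ 1. An unsaturated edge (u,v) contributes at most max{0, y_u² − y_v²}/2 ≤ 2κw_e y_u² to the integral of tβ(t). Writing B = Σ b(v) and Z = Σ b(v)y_v², we obtain

$$\frac{Z-B}{2}\ \le\ \frac Z8+2\kappa UZ=\frac Z4 .$$

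Hence Z ≤ 2B. Since b(v) ≥ 1/m, we have y_v² ≤ 2mB.

On this polynomially bounded range, both sides of (3) have polynomially bounded slopes. So for an inverse polynomial δ, one step changes their difference by at most 1/m ≤ b(v). This preserves (3) at the raised vertex, which violated (2). At every other vertex the left side can only fall and the right side only rise. The bound on y now bounds the number of steps. □

Let N be the subgraph of S′ formed by the edges with g_e > 0, and call z(v) = log y_v the *height* of v. Along an edge e of N the height drops by at least κw_e. If e does not enter a sink, then r_e ≤ M. For a saturated edge this follows from (2) at its head, and otherwise r_e < 2.

Fix L = ⌈88Λ log(320M)⌉ = O(log K). We have shown:

**(H1)** An edge of N that does not enter a sink drops by at most L.

**(H2)** A path of N whose non-sink vertices have heights in an interval of length 4L has cost O(L).

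### 7.2 One Tree for Each Cluster

Create a seed s for each cluster that contains no sink.

LEMMA 5. *We can find for each seed s an out-tree R_s, whose nodes are copies of vertices of N and whose edges correspond to edges of N, together with a downward random walk on it, such that:*

*(a) R_s starts at a junction x(s) of the cluster of s, and its leaves are sinks;*

*(b) in all the trees together, a hub has at most M copies and any other non-sink vertex has at most one;*

*(c) if v is a non-sink descendant of u with z(u) − z(v) ≥ L, then the walk from u reaches v with probability at most 1/(160M).*

PROOF. Replace each edge e of N that does not enter a sink by a complete binary out-tree of depth ⌊log r_e⌋. The tail of e feeds its root, and its leaves feed the head of e. Give each new vertex the supply min{1, 2(r_e − 1)}.

Every path through this gadget has supply at least log r_e, and the total supply of the gadget is at most 3(r_e − 1). This total is at most g_e(r_e − 1) if e is saturated, and at most w_e otherwise.

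Let each seed send Λ to the junctions of its cluster, giving each at most the weight that the cluster has there. A junction x receives at most W(x) from all seeds. By (2) and induction in topological order, all supplies can be routed so that at most g_e enters e or its gadget.

With equal splitting inside gadgets, all loads away from seeds and hubs are at most 27·16U = Λ/2. Scale by 2/Λ and apply Lemma 2 with D = 27.

Keep the part of each seed's trunk below one of the seed's children. The walk moves to a uniformly random child. Suppress the gadget vertices, and contract each fan to a copy of its hub. This gives (a). Each copy of a hub uses a different out-edge of the hub, which gives (b).

The trunk path in (c) has supply at least 2L/Λ, while a segment has supply at most 176. So the path branches at least L/(88Λ) − 1 ≥ log(160M) times. □

### 7.3 Thinning the Trees

Up to M of these trees may share a hub. We now use their branching to reduce this number to one, except near their roots.

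Let τ_j = 2jL for integers j. The *class* of a seed s is the j for which τ_j + L ≤ z(x(s)) < τ_j + 3L.

LEMMA 6. *For each seed s we can find a path in N from x(s), its* feeder, *which ends either at a sink or at the root of an out-tree in N whose leaves are sinks, its* outlet. *Moreover:*

*(a) the outlets are vertex-disjoint, even at hubs, and their segments have cost O(L);*

*(b) a hub lies on at most M feeders, and any other vertex belongs to the feeder or outlet of at most one seed;*

*(c) the non-sink vertices of a feeder of class j have heights in (τ_j − L, τ_j + 3L).*

PROOF. Call a non-sink node of R_s a *j-entry* if its height is at most τ_j and its parent's height exceeds τ_j. By (H1), its own height exceeds τ_j − L. If s has class j, the j-entries of R_s are its *portals*.

If some branch of R_s reaches a sink without meeting a portal, take that branch as the feeder and discard the rest of R_s. For the other seeds, let Φ be the forest formed by the portals and their descendants. From here on, entries are nodes of Φ.

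*Step 1: a blocking flow for each j.* Consider the paths of Φ from a j-entry to the first (j−1)-entry or sink. Let μ(P) be the probability that the walk from the entry follows P. If P ends at an entry, then μ(P) ≤ 1/(160M) by Lemma 5(c).

Start with path weights F(P) = μ(P)/M. By Lemma 5(b), they put weight at most 1 on each non-sink vertex of N. Call such a vertex *tight* if its weight is exactly 1. Raise the weights one at a time, each until F(P) = 2μ(P) or P contains a tight vertex. At the end, call the paths that contain a tight vertex *blocked*.

The unblocked paths from an entry have F = 2μ and total weight at most 1. The blocked paths from it therefore have total probability at least 1/2, and total weight at least 1/(2M). A non-sink vertex of height at most τ_{j−1} has weight at most 1/80. So all tight vertices have heights in (τ_{j−1}, τ_j].

*Step 2: stations.* Let F° consist of the suffixes of the blocked paths, each starting at its first tight vertex and keeping its weight. Define a Markov chain on N as follows. At v, choose a suffix through v with probability proportional to its weight, and follow it for one step, or stop if it ends at v.

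Start the chain from the weighted starting points of the suffixes. By induction in topological order, its trajectories put the same weight as F° on every vertex, every edge and every path ending. In particular, they put weight 1 on each tight vertex.

Examine the tight vertices in order of increasing height. Make v a *j-station* if the chain started at v meets no other j-station with probability at least 1/2. This choice has two consequences.

- The trajectories whose last station is v have weight at least 1/2, and these sets are disjoint for different v. So all j-stations can simultaneously send 2 units to the ends of the paths, using at most 4F°.
- From any tight vertex the chain meets a j-station, possibly that vertex itself, with probability at least 1/2.

*Step 3: linking the stations.* Let every (j+1)-station send its 2 units as above. Let every remaining seed of class j send 40 units directly to its portals, divided according to the walk. A j-entry is either a portal or the end of a single path P from a (j+1)-entry. In the second case it receives at most 4F(P) ≤ 8μ(P). In both cases it receives at most 1/(4M).

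Divide this amount among the entry's blocked paths in proportion to their weights, so that a path P gets at most F(P)/2. Follow P to its first tight vertex. Then follow the chain, conditioned on meeting a j-station, and stop at the first one. Conditioning at most doubles probabilities, so this part of the flow is at most F.

Altogether, each non-sink vertex of N carries at most 4 + 1 = 5, and each j-station absorbs at most 1. By flow integrality there are unit paths in the same support with the same bounds. Two start at each (j+1)-station, and 40 start at each seed of class j. They end at sinks or at distinct j-stations.

The heights of their non-sink vertices lie in (τ_{j−1}, τ_{j+1}]. By (H2) each path has cost O(L). Over all j, a non-sink vertex of N lies on at most 10 of the paths.

*Step 4: disjoint outlets.* Give each vertex v on these paths the supply ηw(v), where η = Θ(1/L) is such that every path has supply at most 1/40. Send each vertex's supply along one path through it. Let each seed send 1/20 on each of its 40 paths, and let each station divide what it absorbs equally between its two paths.

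By induction, no path carries more than 1/10, so all loads in N are at most 1. Apply Lemma 2 with D = 10, treating hubs as ordinary vertices. The outlet of s is the part of its trunk below one child. (Copies of a sink have the same parent, and we identify them again.) A segment has cost at most 74/η = O(L), which proves (a).

The root of the outlet corresponds to a portal of s. The feeder is the path of R_s to that portal, which gives (c). Outlets use only vertices that have copies in Φ, and a feeder meets Φ only at its last node. So (b) follows from Lemma 5(b). □

## 8. A CHANNEL ASSIGNMENT ALGORITHM

LEMMA 7. *We can find for each seed s a channel and a* route, *that is, an out-tree in N from x(s) whose leaves are sinks, such that:*

*(a) routes meet only at hubs;*

*(b) every segment of a route has cost O(L);*

*(c) each hub lies on at most 55 routes of each channel.*

PROOF. Fix a class. Give each of its feeders a private first edge from a common source and a private last edge to a common target. Replace each hub by an edge. The feeders add up to an integral flow f.

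By flow integrality, there is an integral flow that lies between ⌊f/K⌋ and ⌈f/K⌉ on every edge. Subtract it and repeat with K − 1 in place of K. This writes f as a sum of K integral flows, each at most ⌈f/K⌉. Decompose the i-th flow into paths, and give these paths channel i.

Each new path starts at one seed and ends with the last edge of one feeder. Append that feeder's outlet, if it has one. Since heights decrease along edges, the result is an out-tree.

Part (a) follows from Lemma 6(b). The new paths stay in the height interval of their class, so (H2) and Lemma 6(a) give (b). A hub lies in the intervals of at most two classes. For each class and channel it lies on at most ⌈M/K⌉ = 27 new paths, and it lies on at most one outlet. This gives (c). □

Routes start and end at junctions, so a lane is either wholly on one route or on none. Call an item *used* if its fork or lane is on a route.

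ALGORITHM 2. *CHANNEL ASSIGNMENT*

1. Give each used item the channel of its route, and send its traffic to that route.
2. The *target* of a cluster is its sink if it has one, and x(s) otherwise. Each unused item sends its traffic to its junction, and then along T toward the target of its cluster.
3. This traffic stops at the first used fork or lane that it meets, and joins that route. Otherwise it reaches the target, where it joins the route of s or leaves the network.
4. An unused item takes the channel of the route that its traffic joins. If its traffic joins no route, it takes channel 1.
5. Each route forwards its traffic by equal splitting.

All routers of an item take the item's channel. Routers outside the forest stay idle.

## 9. ALGORITHM ANALYSIS

LEMMA 8. *Algorithm 2 delivers all the weights to gateways, and no packet changes channel. On each channel, the routers of any one cell transmit a total of O(L).*

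PROOF. The forks of a district, and the tree lanes between its junctions, are items of that district. Before it stops, the traffic of an unused item therefore passes only through hubs and through unused items of its own cluster. The traffic of those items stops at the same place, so they have the same channel. Links exist in both directions, so all these movements are possible. This proves the first statement.

An unused item carries only traffic of its own cluster, which is O(Λ).

Now consider a segment of a route. The traffic that originates at its vertices, or hangs from them, is at most its cost. At most 99Λ more joins at the start of the route. All other traffic joins at a used fork or a used tree lane. Lanes entered by service edges are not in N, so a used tree lane directly follows a fork on the same route. In both cases the joining traffic comes from the district of that fork, and so amounts to at most 99Λ per fork.

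Each fork has cost at least 1, and at most one of the relevant forks lies before the segment. By Lemma 7(b), the segment receives O(L). Equal splitting now shows that every item carries O(L).

Next we bound the traffic that crosses a hub h_A of Section 6.1 on one channel.

- If h_A is small, at most two of its fans meet trunks, and they contain at most one fork. By Lemma 2(c), all its fans together meet at most five items.
- If h_A is large, the fans that miss the trunks lie in at most two items. All other traffic crosses at the junction h_A. It belongs to at most 55 routes, to the local clusters whose routes are among these, or to the one district that contains h_A.

In both cases the total is O(L).

Finally, a radio hop sent from cell A is of one of three kinds. It may be a crossing of h_A. It may lie inside a link unit, in which case it is followed by a crossing of h_A or of one of the 24 neighboring hubs. Otherwise it is sent by a router of the unit x_A, which lies in a single item. Each kind totals O(L). □

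THEOREM 2. *For every network in the model of Section 2, a deterministic polynomial time algorithm finds a static channel assignment, a routing and an interference free schedule of throughput at least λ\*/O(q²ρ log K). The hidden constant is absolute.*

PROOF. Color the cells by their two indices modulo ⌈√2(q+2)⌉ + 2. Senders in different cells of one color are more than (q+2)R_T apart, so their links do not interfere.

Serve the O(q²) colors in turn. Within a cell, serve the links of each channel one at a time. Different channels run in parallel, because each single-radio router of Section 6.1 belongs to one channel.

By Lemma 8, a color needs time O(ρL). One period thus has length O(q²ρ log K), and it delivers λ\*l(v)/1275 from every router v.

All the graphs constructed have polynomial size, since r_e ≤ M in every gadget. The random walks and Markov chains serve only to define flows, and their probabilities can be computed in topological order. Every other step is a linear program, a flow or matching computation, a greedy packing, or an application of Lemma 2, Lemma 4 or [6]. □

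COROLLARY 1. *Fix q ≥ 1 and ε > 0, and let 1 ≤ ρ ≤ K^{1−ε}. Over the networks of Section 2 with rate ratio at most ρ, the supremum of λ_sw/λ_st is Θ(ρ log K). The same holds over single-radio networks alone, and for the gap of LP1 of [1].*

PROOF. Theorem 2 and Lemma 1 give the upper bound. Theorem 1, applied with ⌊ρ⌋, gives the lower bound, because H_{⌊K/ρ⌋} ≥ ln(K/ρ) ≥ ε ln K. The claim about LP1 follows from the remark after Lemma 1. □

## 10. RELATED WORK

The closest work is [1], whose model we use. To our knowledge, no guarantee sublinear in K and independent of the network size was known in that model for networks with single-radio routers, even with equal rates. The bound of [1] does not depend on ρ, so it remains the better one when ρ or I is large.

Raniwala and Chiueh [10] gave heuristics for static assignment. Vedantham et al. [12] studied single-radio networks in which each connected component of intersecting flows receives one channel. Kodialam and Nandagopal [8] and Lin and Rasool [9] allow radios to switch channels, so the constraint studied here does not arise. Urgaonkar et al. [11] give scaling laws for static assignment in a single collision domain. Their traffic runs between random pairs of nodes, which forces single-radio nodes onto one channel.

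Our methods owe most to work on degree-constrained flows. Chen et al. [5] showed that, with k sinks, allowing one out-edge per vertex costs a factor between H_k and 1 + ln k. The triangle in Theorem 1 is based on their example, and Rule 5 of Algorithm 1 is a variant of their sawtooth cycle cancellation. Their upper bound grows with the number of sinks, which is unrelated to K. Donovan et al. [6] obtain constant load with two out-edges per vertex, but the support of their flow need not be a forest. Lemma 2 obtains a forest by letting each tree reach several sinks. It is similar in spirit to the theorem of Benjamini and Schramm [3] that a graph with positive Cheeger constant contains a tree with positive Cheeger constant.

Several other ingredients are standard. The flow decomposition in Lemma 7 is a case of the integer decomposition property [2]. The raising of labels in Lemma 4 resembles push-relabel algorithms [7]. Trading branching for congestion is familiar from max-min allocation [4], and the stations of Lemma 6 use the last-exit decomposition of a Markov chain.

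## 11. CONCLUSION AND FUTURE WORK

For gateway traffic with bounded rate ratio and fixed q, the factor K that the bound of [1] incurs on single-radio routers can be replaced by log K. No rounding of their linear program can do asymptotically better. For ρ ≤ K^{1−ε}, the linear dependence on the rate ratio is also necessary.

Three questions remain. We do not know whether it is NP-hard to approximate λ_st itself within o(log K) when all rates are equal. Our bounds do not match in their dependence on q, or when ρ is close to K. Finally, it would be valuable to obtain the logarithmic guarantee with constants small enough for practical numbers of channels.
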